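# The Sample Complexity of Weight Sharing in Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot Neural Architecture Search (NAS) trains a single supernet and judges each architecture by the weights it inherits. Whether this can replace training the architectures separately has long been debated on empirical grounds. We answer the question in the Neural Tangent Kernel (NTK) regime, for normalized activations and data on the $d$-dimensional sphere. For targets of every degree, we determine the sample complexity of the supernet up to constant factors. It is governed by the number $D$ of *conflicting* layers, in which activations of unequal linear gain share a weight matrix and no skip connection is enforced. If $D=0$, a linear target needs $\Theta(d)$ samples, as it does for a single architecture. In general it needs $\Omega(d^{1+D/2})$ samples, and exactly $\Theta(d^{D+1})$ for a generic pair of odd activations. The lower bounds hold for every rule of sampling architectures and any number of epochs at a stable step size. We also compute the ranking that the supernet produces. Already with four layers and two activations, it can place the best architecture last.

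## 1 Introduction

Weight sharing (Pham et al., 2018; Bender et al., 2018; Liu et al., 2019) is what made NAS affordable. All candidate architectures are embedded in one *supernet*, whose weights are trained once, usually by sampling an architecture at each step (Guo et al., 2020). Each candidate is then evaluated with the shared weights. The method assumes that this evaluation reflects stand-alone training (White et al., 2023), and the evidence is mixed. Yu et al. (2020) found poorly correlated rankings. Zhang et al. (2020a) point out that the method has no theoretical guarantee. Zhang et al. (2020b) found that it works on some search spaces and fails on others, that its bias survives changes of the training recipe, and that longer training can make the ranking worse. They call for an explanation of this bias. We study the following question: *on which search spaces can shared weights replace stand-alone training, and what does sharing cost on the others?*

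For one wide network, the NTK (Jacot et al., 2018) gives a sharp picture: a polynomial of degree $k$ on the sphere is learned from about $d^k$ samples (Ghorbani et al., 2021). This exponent does not grow with depth. The theory does not cover a supernet, where one parameter vector must serve exponentially many networks. We develop the corresponding theory and find that the exponent can grow linearly with depth. Our contributions are as follows.

i) We lower bound the joint NTK of all architectures. The bound shows that all of them can fit $n$ arbitrary labels at once, with a weight change of squared norm $O(n)$.

ii) We determine the best risk that stable gradient training can reach whenever $d^s\ll n\ll d^{s+1}$, and show that single-path SGD attains it. A target of degree $k$ has sample complexity $\Theta(d^{s_k})$, where $s_k$ is given by a rank condition.

iii) We characterize the search spaces on which a linear target keeps its stand-alone exponent. They are exactly those without conflicting layers. With $D$ conflicting layers, $s_1\ge 1+D/2$. With fewer than $d^{cD/\log D}$ samples, the supernet is on average barely better than the zero predictor.

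iv) We give a closed formula for the ranking under single-path SGD. Pairs of architectures become inverted as training proceeds, while the average risk decreases.

**Technical challenges.** Linear functions form a space of dimension $d$, so lower bounds for kernel methods that count dimensions give only $\Omega(d)$ here. We compare norms instead. Good conditioning makes memorization cheap, and stable training never travels much farther than the cheapest interpolant. It remains to show that generalizing with all architectures is expensive. This is a statement about ranges of matrices whose size is exponential in the depth. We prove it with an explicit dual vector, built one block of layers at a time.

## 2 Related work

**Weight sharing:** Xie et al. (2021) survey the gap between shared and stand-alone performance. Proposed remedies include fair or greedy sampling (Chu et al., 2021; You et al., 2020) and splitting the supernet (Zhao et al., 2021). On the theoretical side, Li et al. (2021) prove convergence to stationary points, and Zhou et al. (2020) explain the preference of differentiable search for skip connections. Oymak et al. (2021) bound the generalization error of search with a validation split. The closest result that we know is by Wang et al. (2024), who give an upper bound on the complexity of a sub-network that grows with the search space. An upper bound cannot show that sharing is harmful. To our knowledge, no separation in sample complexity between shared and stand-alone training was known.

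**Kernel analysis of wide networks:** Hermite expansions and Hadamard powers of the Gram matrix are standard tools for bounding the minimum NTK eigenvalue (Oymak and Soltanolkotabi, 2020; Nguyen et al., 2021). Zhu et al. (2022) treat one architecture with mixed activations and skip connections. They apply Gershgorin's theorem at a high Hermite degree of the first layer and pass through the later layers by Schur's inequality. Theorem 1 extends their argument to all architectures jointly. Staircase learning curves for scalar kernels are due to Ghorbani et al. (2021); see also Misiakiewicz (2022). Ashton and Sollich (2012) approximate multi-task learning curves for kernels that factor over tasks and inputs, and leave the non-factorizing case open. Supernet kernels generally do not factor, which is why their exponents differ from the scalar ones.

## 3 Problem Settings

We consider regression with the square loss on samples $(x_i,y_i)_{i=1}^n$, with target $f^*(x)=\mathbb E[y\mid x]$. Let $\mathcal A$ be a finite set of $A$ architectures. A supernet computes a function $F(a,x)$ of the architecture and the input. Its risks are
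$$
\mathcal R_a(F)=\mathbb E_x\big(F(a,x)-f^*(x)\big)^2,\qquad \mathcal R(F)=\frac1A\sum_{a\in\mathcal A}\mathcal R_a(F).
$$
The second is the objective of single-path training (Guo et al., 2020).

*Notation:* Unmarked norms and inner products of functions, including vectors indexed by architectures or operations, refer to the uniform probability measure. Thus $\|\mathbf 1\|=1$, and $\mathcal R(F)=\|F-F^*\|^2$ for $F^*(a,x)=f^*(x)$. The Euclidean norm is $\|\cdot\|_2$. Products and powers of vectors are entrywise. We write $\circ$ for the Hadamard product, $J$ for an all-ones matrix, and $\operatorname{ran}$ for the range. The projection onto spherical harmonics of degree $k$ is $P_k$. The coefficients of $\sigma$ in the orthonormal Hermite basis are $\mu_r(\sigma)$, and $g(\sigma)=\mu_1(\sigma)$ is its *gain*. The search space is fixed as $d$ grows, and constants may depend on it.

### 3.1 Supernets and Search Space

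Each hidden layer $l=1,\dots,L$ has a finite set $\mathcal F_l$ of activations and a set $S_l$ of skip weights. Fix $\bar\alpha\in(0,1)$. The skip connection of a layer is *absent* ($S_l=\{0\}$), *optional* ($S_l=\{0,\bar\alpha\}$), or *enforced* ($S_l=\{\bar\alpha\}$). It is absent in the first layer. The operations of layer $l$ are $\mathcal O_l=\mathcal F_l\times S_l$, and $\mathcal A=\mathcal O_1\times\dots\times\mathcal O_L$.

With $\beta_l=\sqrt{1-\alpha_l^2}$, the architecture $a=((\sigma_l,\alpha_l))_{l\le L}$ of width $m$ computes
$$
h_1=\sigma_1(W_1x),\qquad h_l=\alpha_lh_{l-1}+\beta_l\,\sigma_l\!\left(\frac{W_lh_{l-1}}{\sqrt m}\right),\qquad f(a,x)=\frac{v^\top h_L}{\sqrt m}. \tag{1}
$$
In a *tied* layer, all operations use the same matrix $W_l$. This is the natural choice when the candidates have no parameters of their own. In an *untied* layer, each activation has its own matrix, shared by all architectures that select it. The readout $v$ is common to all architectures. All weights are initialized as independent $\mathcal N(0,1)$ variables, and all are trained.

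**Definition 1.** A layer is *conflicting* if it is tied, its skip connection is not enforced, and $g$ is not constant on $\mathcal F_l$. The number of conflicting layers is $D$.

### 3.2 Algorithm (Training Strategy)

As $m\to\infty$, the NTK of a network such as (1) converges, and SGD converges to kernel gradient descent with the limiting kernel (Yang, 2020; Yang and Littwin, 2021). We take this limit as our model, with the initial output subtracted as usual.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the limiting NTK on pairs $(a,x)$. Let $\phi_{a,x}\in\mathcal H$ be the features, so that $F(a,x)=\langle F,\phi_{a,x}\rangle_{\mathcal H}$. Training starts from $F=0$, and $\|F\|_{\mathcal H}$ measures the displacement of the weights. Stand-alone training is the special case $\mathcal A=\{a\}$.

> **Algorithm 1: Single-path SGD**
>
> **Input:** data $(x_i,y_i)_{i=1}^n$ and step size $\eta$. Set $F_0=0$.
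>
> **For** $i=1,\dots,n$: draw $a_i$ uniformly from $\mathcal A$ and set $F_i=F_{i-1}-\eta\,\big(F_{i-1}(a_i,x_i)-y_i\big)\,\phi_{a_i,x_i}$.
>
> **Output:** $\hat F=\frac1n\sum_{i=0}^{n-1}F_i$.

Our lower bounds cover many more procedures. Call $F\in\mathcal H$ an *interpolant* if $F(a,x_i)=y_i$ for all $a$ and $i$.

**Definition 2.** A procedure is *stable* if it starts from $0$ and each new iterate is one of the following.

1. A step $F-\nabla\Psi(F)$ from an earlier iterate $F$, where $\Psi$ is convex, has a $2$-Lipschitz gradient, and is minimized by every interpolant.
2. A convex combination of earlier iterates.

All choices may be random and may depend on the data, the history and $f^*$. The output $\hat F$ is an iterate or a limit of iterates.

The main example is $\Psi(F)=\frac12\sum_{a,i}w_{a,i}(F(a,x_i)-y_i)^2$ with $w\ge0$. Here the Lipschitz condition is the usual stability condition on the step size. The definition thus includes uniform, fair, greedy and learned sampling of architectures, with any batch size and any number of epochs. It also includes early stopping, iterate averaging, and weight decay towards the initialization.

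## 4 Main result

Sections 4.1 and 4.2 give the assumptions and the kernel. Section 4.3 bounds its conditioning, and Section 4.4 derives the optimal risk. Sections 4.5 and 4.6 treat the dependence on the search space and the ranking. Complete proofs are in the appendix.

### 4.1 Assumptions

**Assumption 1.** The samples are i.i.d., and $x$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge3$. Moreover, $\|f^*\|\le1$ and $\mathbb E(y-f^*(x))^2\le1$.

**Assumption 2.** Every activation is Lipschitz and satisfies $\mathbb E\sigma(Z)=0$, $\mathbb E\sigma(Z)^2=1$ and $g(\sigma)>0$, where $Z\sim\mathcal N(0,1)$. No nontrivial linear combination of the activations of one layer is a polynomial.

**Remark:** Both assumptions are in force throughout. Centering and scaling the activations is a fixed idealization of a normalization layer, as in Agarwal et al. (2021). After it, any subset of ReLU, Tanh, Sigmoid and Swish is admissible. ReLU is the only non-smooth one, and the other three are distinguished by their complex poles and residues.

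### 4.2 Recursive NTK of the supernet

Regard $\alpha$, $\beta$ and $\nu_r=\beta\mu_r$ as vectors indexed by $\mathcal O_l$. Let $E_l(o,o')$ equal $1$ if the operations $o$ and $o'$ use the same matrix, and $0$ otherwise. Define
$$
M_{l,r}=E_l\circ\nu_r\nu_r^\top+\mathbb 1\{r=1\}\,\alpha\alpha^\top,\qquad \Phi_l(z)=\sum_{r\ge1}M_{l,r}z^r .
$$
Each $M_{l,r}$ is positive semidefinite (PSD).

**Lemma 1.** Let $a=(o_l)_l$, $a'=(o'_l)_l$ and $t=x^\top x'$. Put
$$
\Sigma^0_{aa'}=t,\qquad \Sigma^l_{aa'}=\Phi_l(\Sigma^{l-1}_{aa'})_{o_lo'_l},\qquad \dot\Sigma^l_{aa'}=\Phi_l'(\Sigma^{l-1}_{aa'})_{o_lo'_l}.
$$
The limiting NTK between $(a,x)$ and $(a',x')$ is
$$
\Theta_{aa'}(t)=\Sigma^L_{aa'}+\sum_{l=1}^L\Sigma^{l-1}_{aa'}\big(\dot\Sigma^l_{aa'}-\alpha_l\alpha'_l\big)\prod_{p=l+1}^L\dot\Sigma^p_{aa'}. \tag{2}
$$
On $[-1,1]$ there are absolutely convergent expansions $\Theta(t)=\sum_{r\ge1}B_rt^r$ and $\Sigma^L(t)=\sum_{r\ge1}\Gamma_rt^r$. Their coefficients satisfy $0\preceq\Gamma_r\preceq B_r\preceq(1+Lr)\Gamma_r$. In particular, $\operatorname{ran}B_r=\operatorname{ran}\Gamma_r$.

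We set $B_0=0$ and $\kappa=\max_a\Theta_{aa}(1)$.

### 4.3 Conditioning of the joint NTK

Let $K$ be the $An\times An$ matrix with entries $\Theta_{aa'}(x_i^\top x_j)$.

**Theorem 1.** For every integer $r_0\ge1$ there is $\lambda>0$, depending only on $r_0$ and the search space, with the following property. If the unit vectors $x_1,\dots,x_n$ satisfy $(n-1)\max_{i\ne j}|x_i^\top x_j|^{r_0}\le\frac12$, then
$$
K\succeq\lambda\,(J\otimes I_n).
$$
Consequently, every $y\in\mathbb R^n$ has an interpolant $F^\sharp$ with $\|F^\sharp\|_{\mathcal H}^2\le\|y\|_2^2/\lambda$.

**Remark:** The diagonal blocks give the bound $\lambda$ on the minimum eigenvalue of every stand-alone NTK. The matrix $K$ itself can be singular. For example, if the last layer is tied and has an optional skip, the combination $f_{(\sigma,\bar\alpha)}-\sqrt{1-\bar\alpha^2}\,f_{(\sigma,0)}$ of its outputs does not depend on $\sigma$. This is why we compare with $J\otimes I_n$.

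### 4.4 Connection to Generalization Error

For integers $k,s\ge0$, define the subspace
$$
V_{k,s}=\operatorname{ran}B_k+\operatorname{ran}B_{k+2}+\dots+\operatorname{ran}B_{2s-k}\subseteq\mathbb R^{\mathcal A},
$$
with $V_{k,s}=\{0\}$ for $s<k$. Let $u_{k,s}$ be the orthogonal projection of $\mathbf 1$ onto it. Put
$$
\delta_{k,s}=\|\mathbf 1-u_{k,s}\|,\qquad \mathcal E_s=\sum_{k\ge0}\delta_{k,s}^2\,\|P_kf^*\|^2,\qquad s_k=\min\{s:\mathbf 1\in V_{k,s}\}.
$$

**Theorem 2.** Fix $s\ge0$. There is a constant $C$, depending only on $s$ and the search space, such that the following hold.

(a) Let $n\le d^{s+1}$. With probability at least $1-n^2e^{-\sqrt d/2}$ over the inputs, every stable procedure satisfies
$$
\sqrt{\mathcal R(\hat F)}\ \ge\ \sqrt{\mathcal E_s}-C\,\|y\|_2\,d^{-(s+1)/2}.
$$

(b) Let $n\ge d^s$. Algorithm 1 with $\eta=\frac1{2\kappa}\sqrt{d^s/n}$ is stable and satisfies
$$
\mathbb E\,\mathcal R(\hat F)\le\mathcal E_s+C\sqrt{d^s/n}.
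$$

(c) Let $d\to\infty$ with $n/d^s\to\infty$ and $n/d^{s+1}\to0$. If a stable procedure has $\mathbb E\mathcal R(\hat F)\le\mathcal E_s+o(1)$, then for every $a$,
$$
\Big\|\hat F(a,\cdot)-\sum_{k\le s}u_{k,s}(a)\,P_kf^*\Big\|\to0\quad\text{in probability}.
$$

**Corollary 1.** Let $f^*$ be a spherical harmonic of degree $k\ge1$ and norm one. If $s_k<\infty$ and $0<\varepsilon<\delta_{k,s_k-1}^2$ is fixed, then the least $n$ at which some stable procedure has $\mathbb E\mathcal R(\hat F)\le\varepsilon$ is $\Theta(d^{s_k})$. If $s_k=\infty$, the expected risk stays bounded away from zero at every polynomial sample size.

**Remark:** The lower bound holds for each individual target, even without label noise. It is not an optimization failure. Interpolants exist by Theorem 1, so full-batch gradient descent with a small step drives the training loss of every architecture to zero.

### 4.5 The exponent of a search space

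Write a bar for the average over $\mathcal F_l$. When $D\ge1$, define
$$
\gamma=\min_{l\text{ conflicting}}\ \frac1{|S_l|}\left(1-\frac{\bar g^{\,2}}{\overline{g^2}}\right)\in(0,1).
$$

**Theorem 3.** Let $q=2$ if all activations are odd, and $q=1$ otherwise. Let $k\ge1$.

(a) For every integer $1\le N\le D$ and every $s$ with $2s-k\le qN$,
$$
\delta_{k,s}^2\ \ge\ \Big(1-(1-\gamma)^{\lfloor D/N\rfloor}\Big)^N .
$$
In particular, $s_k\ge(k+1+qD)/2$.

(b) Suppose that in each conflicting layer the vectors $\mu_1,\mu_3,\dots,\mu_{2p+1}$ span $\mathbb R^{\mathcal F_l}$. Then $s_1\le1+pD$.

(c) Suppose that $D=0$, that the first layer is untied or has one activation, and that $\mu_k(\sigma)\ne0$ for all $\sigma\in\mathcal F_1$. Then $s_k=k$.

**Corollary 2.** For a linear target of norm one and a small enough fixed $\varepsilon$, the sample complexity is as follows.

| Search space | Samples |
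|---|---|
| One architecture | $\Theta(d)$ |
| No conflicting layer | $\Theta(d)$ |
| $D$ conflicting layers | $\Omega(d^{1+\lceil D/2\rceil})$ |
| All activations odd; each conflicting layer has two, with different $\mu_3/\mu_1$ | $\Theta(d^{D+1})$ |

Moreover, if $D\ge2$ and $n=o\big(d^{\gamma D/(8\log D)}\big)$, then every stable procedure has $\mathbb E\mathcal R(\hat F)\ge1-1/D-o(1)$.

**Remark:** We note three consequences.

1. The size of the search space does not determine the exponent. Searching over skip connections alone gives $2^{L-1}$ architectures and exponent $1$. Searching over two tied odd activations gives $2^L$ architectures and, generically, exponent $L+1$.
2. No sampling rule removes the cost. It is removed by changing each conflicting layer in any one of three ways: untie its weights, enforce its skip connection (for $l\ge2$), or equalize its gains.
3. Rescaling each trained sub-network does not repair it in general. Take the last row of the table with $D\ge2$, a target with components of degrees $1$ and $3$ of equal norm, and $d^{D+1}\ll n\ll d^{D+2}$. Then $u_{1,D+1}=\mathbf 1$, while $u_{3,D+1}\ne\mathbf 1$ because $s_3\ge D+2$. By Theorem 2(c), some sub-network of an optimally trained supernet learns the two components in the wrong proportion.

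### 4.6 Ranking of architectures

A supernet could be inaccurate and still rank well. The next result shows exactly when the ranking fails.

**Theorem 4.** Let every layer be tied, have no skip connection, and use the same set $\mathcal F$. Let $f^*$ be linear with norm one, and put $G(a)=\prod_lg(\sigma_l)$. Let $F_n$ be the last iterate of Algorithm 1, and let $F_n^a$ be the last iterate when it is run on $\{a\}$ alone. If $d\to\infty$, $\eta n/d\to\tau\in(0,\infty)$ and $\eta\log(2n)\to0$, then
$$
\mathbb E\mathcal R_a(F_n^a)\to e^{-2\tau(L+1)G(a)^2},\qquad \mathbb E\mathcal R_a(F_n)\to\big(1-u_\tau(a)\big)^2,
$$
where
$$
u_\tau(a)=\Big(1-e^{-\tau(L+1)(\overline{g^2})^L}\Big)\left(\frac{\bar g}{\overline{g^2}}\right)^{L}G(a).
$$
In this limit the following hold.

(a) If $G(a)>G(a')$, then $a$ is better than $a'$ when trained alone. The supernet strictly prefers $a'$ if and only if $u_\tau(a)+u_\tau(a')>2$.

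(b) Suppose that $|\mathcal F|\ge2$ and that $g$ has a unique maximizer. There is $L_0$ such that, for every $L\ge L_0$ and all large enough $\tau$, the unique best stand-alone architecture is the unique worst one in the supernet. If $|\mathcal F|=2$ and the gains are within a factor of $3$, one can take $L_0=4$.

**Remark:** For small $\tau$ the ranking is correct. As $\tau$ grows, the set of inverted pairs can only grow, while the average risk decreases. This agrees qualitatively with the observations of Zhang et al. (2020b). The reversal is not specific to Algorithm 1. Since $u_{1,1}=\lim_{\tau\to\infty}u_\tau$, Theorem 2(c) shows that every asymptotically optimal stable procedure exhibits it when $d\ll n\ll d^2$.

### 4.7 Proof sketch

On the sphere, the monomial $t^{k+2j}$ acts on harmonics of degree $k$ with an eigenvalue of order $d^{-k-j}$. So, for a harmonic $Y$ of degree $k$, the function $u(a)Y(x)$ costs squared norm $O(d^s)$ when $u\in V_{k,s}$, and at least order $d^{s+1}$ otherwise. By Theorem 1, stable training spends only $O(n)$. This gives Theorem 2.

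For Theorem 3, we expand $\Gamma_r$ as a sum of tensor products. They are indexed by nondecreasing sequences of degrees, running from $1$ at the output to $r$ at the input. We cut the network into $N$ blocks. A sequence that ends at degree at most $N$ must be constant and equal to $b$ throughout some block $b$. It therefore suffices to cancel one subspace in each block. This can be done while keeping most of the all-ones vector, because unequal gains compound across a block.

## 5 Numerical Illustration

We evaluate the formulas for two spaces with tied layers and no skip connections. No networks were trained for this section.

**Two error functions.** For the normalized $\operatorname{erf}(\omega x)$, put $\theta=2\omega^2/(1+2\omega^2)$. Then $g^2=\theta/\arcsin\theta$ and $\mu_3/\mu_1=-\theta/\sqrt6$. Both are strictly monotone in $\omega>0$. So any two slopes give sample complexity $\Theta(d^{L+1})$ for a linear target.

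**ReLU and Tanh.** The normalized gains are approximately $0.856$ and $0.965$. Since $\mu_3(\mathrm{ReLU})=0$ and $\mu_3(\mathrm{Tanh})<0$, Theorem 3(b) applies with $p=1$. Trained alone on a linear target, the all-Tanh network is the best and the all-ReLU network is the worst, and both risks vanish as $\tau\to\infty$. Their supernet risks in this limit are in the opposite order.

| $L$ | Bounds on $s_1$ | Supernet risk, all Tanh | Supernet risk, all ReLU |
|---|---|---|---|
| 4 | 3 to 5 | 0.059 | 0.052 |
| 8 | 5 to 9 | 0.29 | 0.16 |
| 16 | 9 to 17 | 1.90 | 0.42 |

## 6 Conclusion

We determined the sample complexity of weight sharing in the kernel regime. A linear target keeps its stand-alone exponent exactly when no layer is conflicting. Otherwise the exponent grows at least linearly with the number of conflicting layers, and the supernet can rank the best architecture last.

The analysis has limitations. It concerns infinite width, the square loss and spherical data, and it does not address feature learning. It uses centered activations and no biases, so that the kernel has no constant term. Definition 2 does not cover momentum, preconditioned updates or distillation with stopped gradients. Finally, our constants may grow quickly with the search space. When $D=0$ we show that the exponent is preserved, but not that the constant or the ranking is.

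## References

- N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.
- S. Ashton, P. Sollich. Learning curves for multi-task Gaussian process regression. NeurIPS, 2012.
- H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- G. Bender et al. Understanding and simplifying one-shot architecture search. ICML, 2018.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
- X. Chu, B. Zhang, R. Xu. FairNAS: Rethinking evaluation fairness of weight sharing neural architecture search. ICCV, 2021.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. AMS, 1966.
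- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- Z. Guo et al. Single path one-shot neural architecture search with uniform sampling. ECCV, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
- L. Li, M. Khodak, M.-F. Balcan, A. Talwalkar. Geometry-aware gradient algorithms for neural architecture search. ICLR, 2021.
- H. Liu, K. Simonyan, Y. Yang. DARTS: Differentiable architecture search. ICLR, 2019.
- T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.
- Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
- S. Oymak, M. Li, M. Soltanolkotabi. Generalization guarantees for neural architecture search with train-validation split. ICML, 2021.
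- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. IEEE J. Sel. Areas Inf. Theory, 2020.
- H. Pham et al. Efficient neural architecture search via parameter sharing. ICML, 2018.
- G. Wang et al. DNA family: Boosting weight-sharing NAS with block-wise supervisions. arXiv:2403.01326, 2024.
- C. White et al. Neural architecture search: Insights from 1000 papers. arXiv:2301.08727, 2023.
- L. Xie et al. Weight-sharing neural architecture search: A battle to shrink the optimization gap. ACM Computing Surveys, 2021.
- G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- G. Yang, E. Littwin. Tensor programs IIb: Architectural universality of neural tangent kernel training dynamics. ICML, 2021.
- Y. Ying, M. Pontil. Online gradient descent learning algorithms. Found. Comput. Math., 2008.
- S. You et al. GreedyNAS: Towards fast one-shot NAS with greedy supernet. CVPR, 2020.
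- K. Yu et al. Evaluating the search phase of neural architecture search. ICLR, 2020.
- Y. Zhang et al. Deeper insights into weight sharing in neural architecture search. arXiv:2001.01431, 2020a.
- Y. Zhang, Q. Zhang, Y. Yang. How does supernet help in neural architecture search? arXiv:2010.08219, 2020b.
- Y. Zhao et al. Few-shot neural architecture search. ICML, 2021.
- P. Zhou, C. Xiong, R. Socher, S. Hoi. Theory-inspired path-regularized differential network architecture search. NeurIPS, 2020.
- Z. Zhu, F. Liu, G. Chrysos, V. Cevher. Generalization properties of NAS under activation and skip connection search. NeurIPS, 2022.

## Appendix introduction

Appendix A collects standard facts. Appendix B proves Lemma 1 and Theorem 1. Appendices C, D and E prove Theorems 2, 3 and 4, together with the corollaries.

## A Background

**(F1)** The range of a convergent sum of PSD matrices is the sum of their ranges. The range of a tensor product is the tensor product of the ranges. For PSD $M$, we have $w\in\operatorname{ran}M$ if and only if $M\succeq c\,ww^\top$ for some $c>0$, and then $w^\top M^+w\le1/c$.

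**(F2)** If $0\preceq M\preceq M'$ and $0\preceq N\preceq N'$, then $0\preceq M\circ N\preceq M'\circ N'$. This follows from Schur's product theorem.

**(F3)** For standard Gaussians $Z,Z'$ with correlation $z$,
$$
\mathbb E\,\sigma(Z)\tilde\sigma(Z')=\sum_r\mu_r(\sigma)\mu_r(\tilde\sigma)z^r .
$$
For Lipschitz activations, $\mathbb E\,\sigma'(Z)\tilde\sigma'(Z')$ is the derivative of this series in $z$ (see Daniely et al., 2016).

**(F4)** In every layer and for every integer $e\ge1$, we have $\mathbf 1\in\operatorname{span}(\alpha^e,\beta^e)$. If $|S_l|=1$, then $\beta^e$ is a nonzero constant. Otherwise $\mathbf 1-\beta^e$ is a multiple of $\alpha^e$.

A matrix indexed by the operations of some layers is lifted to a matrix indexed by $\mathcal A$ by ignoring the other layers. Lifting preserves the PSD order and maps $J$ to $J$.

## B The joint NTK and its conditioning

### B.1 Proof of Lemma 1

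We use the following result of Yang (2020). Consider a network of fixed depth in the NTK parametrization, with arbitrary reuse of its Gaussian matrices. Suppose that its nonlinearities have polynomially bounded weak derivatives, and that its centered readout vector is used nowhere else. Then its NTK converges almost surely, and the limit is computed by two rules:

1. Coordinates of the vectors $Wh/\sqrt m$ are jointly Gaussian with covariances $\lim h^\top h'/m$, and are independent for different matrices $W$.
2. In the backward pass, each $W^\top$ may be replaced by an independent copy.

We apply this to all architectures at once.

Suppose that $h_{l-1}(a,x)^\top h_{l-1}(a',x')/m\to\Sigma^{l-1}_{aa'}$, with value $1$ on the diagonal. For $l=1$, use $x^\top x'$ instead. The two pre-activations of layer $l$ are then standard Gaussians. They have correlation $\Sigma^{l-1}_{aa'}$ if they use the same matrix, and are independent otherwise. The activations are centered, so the independent case and the cross terms with the skip connection contribute zero. By (F3), the next inner product tends to $\Sigma^l_{aa'}$. Its diagonal value is $\alpha_l^2+\beta_l^2=1$.

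The same computation applies to the backward pass. The inner product of the two gradients with respect to $h_l$ tends to $\prod_{p>l}\dot\Sigma^p_{aa'}$. The weights of layer $l$ act only through its nonlinear branch, so they contribute the $l$-th summand of (2). The readout contributes $\Sigma^L$. This proves (2).

By Cauchy–Schwarz, $\sum_r|M_{l,r}(o,o')|\le1$ and $\sum_rr|M_{l,r}(o,o')|<\infty$. So all compositions and products in (2) can be expanded as absolutely convergent series on $[-1,1]$. No $\Sigma^l$ has a constant term.

Order matrix power series coefficientwise. By (F2), the series $\Sigma^l$ and $\dot\Sigma^l-\alpha\alpha^\top$ have PSD coefficients. Hence $B_r\succeq\Gamma_r\succeq0$. Also $\Sigma^{l-1}\preceq t\,(\Sigma^{l-1})'$, because there is no constant term. By (F2) and the chain rule, the $l$-th summand of (2) is at most
$$
t\,(\Sigma^{l-1})'\circ\dot\Sigma^l\circ\dots\circ\dot\Sigma^L=t\,(\Sigma^L)'=\sum_rr\,\Gamma_rt^r .
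$$
Summing over $l$ gives $B_r\preceq(1+Lr)\Gamma_r$. ∎

### B.2 Proof of Theorem 1

In each layer, the vectors $(\mu_r(\sigma))_{\sigma\in\mathcal F_l}$ with $r\ge r_0$ span $\mathbb R^{\mathcal F_l}$. Otherwise some nontrivial combination of the activations would have a finite Hermite expansion, contrary to Assumption 2. Hence $\beta\in\operatorname{span}\{\nu_r:r\ge r_0\}$.

We have $E_l\succeq J/|\mathcal F_l|$ by Cauchy–Schwarz, so $M_{l,r}\succeq\nu_r\nu_r^\top/|\mathcal F_l|$. Also $M_{l,1}\succeq\alpha\alpha^\top$, and $\beta=\mathbf 1$ in the first layer. By (F1) and (F4),
$$
\mathbf 1\in\operatorname{ran}\sum_{r\ge r_0}M_{1,r},\qquad \mathbf 1\in\operatorname{ran}\Phi_l(c)\quad\text{for all }l\text{ and all }c\in(0,1]. \tag{3}
$$

Let $Q=(x_i^\top x_j)_{i,j}$ and $U=J\otimes I_n$. Let $K^l$ have entries $\Sigma^l_{aa'}(x_i^\top x_j)$. We show by induction that $K^l\succeq c_lU$, where $c_l\in(0,1]$ depends only on $r_0$ and the search space.

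Gershgorin's theorem gives $Q^{\circ r}\succeq\frac12I_n$ for all $r\ge r_0$. Therefore, by (3) and (F1),
$$
K^1=\sum_rM_{1,r}\otimes Q^{\circ r}\succeq\frac12\sum_{r\ge r_0}M_{1,r}\otimes I_n\succeq c_1U .
$$
The entries of $U$ are $0$ or $1$, so $U^{\circ r}=U$. If $K^{l-1}\succeq c_{l-1}U$, then (F2) and (3) give
$$
K^l=\sum_r(M_{l,r}\otimes J)\circ(K^{l-1})^{\circ r}\succeq\sum_rc_{l-1}^r\,(M_{l,r}\otimes J)\circ U=\Phi_l(c_{l-1})\otimes I_n\succeq c_lU .
$$
Finally, $K-K^L=\sum_r(B_r-\Gamma_r)\otimes Q^{\circ r}\succeq0$. This proves the first claim with $\lambda=c_L$.

For $y\ne0$, put $w=\mathbf 1\otimes y$. Then $K\succeq\lambda U\succeq\lambda\,ww^\top/\|y\|_2^2$. By (F1), the function $F^\sharp=\sum_{a,i}(K^+w)_{a,i}\,\phi_{a,x_i}$ is an interpolant. Its squared norm is $w^\top K^+w\le\|y\|_2^2/\lambda$. ∎

## C Generalization error of the supernet

### C.1 Relevant Lemmas

Let $L^2$ refer to the uniform measure on pairs $(a,x)$, and let $\iota:\mathcal H\to L^2$ be the inclusion. Then
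$$
T:=\iota\iota^*=\frac1A\sum_rB_r\otimes T_r,
$$
where $T_r$ is the integral operator on the sphere with kernel $(x^\top x')^r$.

Let $\Pi_s$ be the orthogonal projection onto $\bigoplus_{k\le s}V_{k,s}\otimes\operatorname{ran}P_k$, and let $\Pi_s^\perp=I-\Pi_s$. By definition,
$$
\Pi_sF^*=\sum_{k\le s}u_{k,s}\otimes P_kf^*,\qquad \|\Pi_s^\perp F^*\|^2=\mathcal E_s .
$$

**Lemma 2.** There is $C$, depending only on $s$ and the search space, such that the following hold.

(i) $\|\Pi_s^\perp F\|\le Cd^{-(s+1)/2}\|F\|_{\mathcal H}$ for every $F\in\mathcal H$.

(ii) There is $F^\circ\in\mathcal H$ with $\iota F^\circ=\Pi_sF^*$ and $\|F^\circ\|_{\mathcal H}^2\le Cd^s$.

(iii) On $\mathbb R^{\mathcal A}\otimes\operatorname{ran}P_1$, the operator $T$ acts as $\Lambda\otimes I$, with $\Lambda=B_1/(Ad)+O(d^{-2})$.

*Proof.* Let $Y$ be a homogeneous harmonic polynomial of degree $k$. Let $x$ be a unit vector and $\xi\sim\mathcal N(0,I_d)$. A Gaussian shift and the mean value property give
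$$
\mathbb E\big[Y(\xi)e^{z\,\xi^\top x}\big]=e^{z^2/2}\,\mathbb E\,Y(\xi+zx)=e^{z^2/2}z^kY(x).
$$
Compare the coefficients of $z^r$, and split $\xi$ into its length and direction. This shows that $T_rY=c_{r,k}Y$, where $c_{r,k}=0$ unless $r=k+2j$ for an integer $j\ge0$. In that case,
$$
c_{k+2j,k}=\frac{(k+2j)!}{2^j\,j!}\cdot\frac1{\mathbb E\|\xi\|_2^{2(k+j)}}=\frac{(k+2j)!}{2^j\,j!}\prod_{i=0}^{k+j-1}\frac1{d+2i}. \tag{4}
$$
Thus $T=A^{-1}\sum_{k,j}c_{k+2j,k}\,B_{k+2j}\otimes P_k$, a sum of PSD terms. Write $T=T_{\rm low}+T_{\rm high}$, where $T_{\rm low}$ collects the terms with $k+j\le s$.

In $T_{\rm low}$, every coefficient (4) is at least $(d+2s)^{-s}$. The matrices $\sum_{j\le s-k}B_{k+2j}$ do not depend on $d$ and have ranges $V_{k,s}$. Hence $T_{\rm low}\Pi_s^\perp=0$ and $T_{\rm low}\succeq c\,d^{-s}\Pi_s$.

In $T_{\rm high}$, every coefficient is at most $(2s+2)!\,d^{-s-1}$. For $r\le2s+2$ this follows from (4). For larger $r$, the Schur test gives
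$$
c_{r,k}\le\|T_r\|_{\rm op}\le\mathbb E|x^\top x'|^r\le\mathbb E(x^\top x')^{2s+2}=c_{2s+2,0}.
$$
Since $\sum_r\|B_r\|_{\rm op}\le\sum_r\operatorname{tr}B_r\le A\kappa$, we obtain $\|T_{\rm high}\|_{\rm op}\le\kappa\,(2s+2)!\,d^{-s-1}$.

Now (i) follows from $\|\Pi_s^\perp\iota\|_{\rm op}^2=\|\Pi_s^\perp T\Pi_s^\perp\|_{\rm op}\le\|T_{\rm high}\|_{\rm op}$.

For (ii), we have $\Pi_s\Pi_s^*\preceq c^{-1}d^s\,\iota\iota^*$. By the factorization lemma of Douglas (1966), this inequality implies $\Pi_s=\iota X$ for an operator $X$ with $\|X\|_{\rm op}^2\le c^{-1}d^s$. Take $F^\circ=XF^*$.

Part (iii) is the same decomposition with $s=1$, since $c_{1,1}=1/d$. ∎

The next lemma is the classical Fejér monotonicity argument (see Bauschke and Combettes, 2017).

**Lemma 3.** If $F^\sharp$ is an interpolant, then every stable procedure satisfies $\|\hat F\|_{\mathcal H}\le2\|F^\sharp\|_{\mathcal H}$.

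*Proof.* Let $\Psi$ be as in Definition 2, so that $\nabla\Psi(F^\sharp)=0$. By the Baillon–Haddad theorem, a $2$-Lipschitz gradient of a convex function is $\frac12$-cocoercive. Thus
$$
\langle\nabla\Psi(F),F-F^\sharp\rangle_{\mathcal H}\ge\tfrac12\|\nabla\Psi(F)\|_{\mathcal H}^2 .
$$
Expanding the square gives $\|F-\nabla\Psi(F)-F^\sharp\|_{\mathcal H}\le\|F-F^\sharp\|_{\mathcal H}$.

Consider the closed ball with center $F^\sharp$ and radius $\|F^\sharp\|_{\mathcal H}$. It contains $0$, it is convex, and every step preserves it. So it contains $\hat F$. ∎

### C.2 Proof of Theorem 2 and Corollary 1

**Part (a).** The spherical cap bound states that $\mathbb P(|x_i^\top x_j|>\epsilon)\le2e^{-d\epsilon^2/2}$ for $i\ne j$. So, with probability at least $1-n^2e^{-\sqrt d/2}$, all pairs satisfy $|x_i^\top x_j|\le d^{-1/4}$. On this event Theorem 1 applies with $r_0=4s+8$, because $nd^{-r_0/4}\le1/d$. Lemma 3 and Lemma 2(i) give
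$$
\|\Pi_s^\perp\hat F\|\le C\,\|y\|_2\,d^{-(s+1)/2}. \tag{5}
$$
The claim follows from $\|\hat F-F^*\|\ge\|\Pi_s^\perp F^*\|-\|\Pi_s^\perp\hat F\|$.

**Part (b).** We use the potential argument of Cesa-Bianchi et al. (1996). Since $\|\phi_{a,x}\|_{\mathcal H}^2\le\kappa$ and $\eta\kappa\le\frac12$, the algorithm is stable. Take $F^\circ$ from Lemma 2(ii). Put
$$
\zeta_i=F_{i-1}(a_i,x_i)-y_i,\qquad \zeta_i^\circ=F^\circ(a_i,x_i)-y_i .
$$
Then
$$
\|F_i-F^\circ\|_{\mathcal H}^2-\|F_{i-1}-F^\circ\|_{\mathcal H}^2\le-2\eta\,\zeta_i(\zeta_i-\zeta_i^\circ)+\eta^2\kappa\,\zeta_i^2\le-\eta(1-\eta\kappa)\,\zeta_i^2+\eta\,(\zeta_i^\circ)^2 .
$$
Let $\varsigma^2=\mathbb E(y-f^*(x))^2$. We have $\mathbb E\zeta_i^2=\mathbb E\mathcal R(F_{i-1})+\varsigma^2$ and $\mathbb E(\zeta_i^\circ)^2=\mathcal E_s+\varsigma^2\le2$. Sum over $i$, and use $(1-\eta\kappa)^{-1}\le1+2\eta\kappa\le2$ and the convexity of $\mathcal R$. This gives
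$$
\mathbb E\mathcal R(\hat F)\le\frac1n\sum_{i=0}^{n-1}\mathbb E\mathcal R(F_i)\le\mathcal E_s+4\eta\kappa+\frac{2Cd^s}{\eta n}.
$$
The choice of $\eta$ yields the claim.

**Part (c).** Since $\mathbb E\|y\|_2^2\le2n$, (5) shows that $\|\Pi_s^\perp\hat F\|\to0$ in probability. As $\mathcal E_s\le1$, it follows that $\mathbb E\|\Pi_s^\perp(\hat F-F^*)\|^2\ge\mathcal E_s-o(1)$. By Pythagoras and the hypothesis, $\mathbb E\|\Pi_s(\hat F-F^*)\|^2\to0$. Hence $\|\hat F-\Pi_sF^*\|\to0$ in probability. There are finitely many architectures, so the claim holds for each of them.

**Corollary 1.** Here $\mathcal E_s=\delta_{k,s}^2$. Part (b) with $s=s_k$ gives the upper bound. For $n\le c\,d^{s_k}$ with $c\le1$, part (a) with $s=s_k-1$ gives
$$
\sqrt{\mathbb E\mathcal R(\hat F)}\ge\mathbb E\sqrt{\mathcal R(\hat F)}\ge(1-o(1))\,\delta_{k,s_k-1}-C\sqrt{2c}.
$$
This exceeds $\sqrt\varepsilon$ when $c$ is small and $d$ is large.

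If $s_k=\infty$, the increasing subspaces $V_{k,s}$ stabilize at a subspace that does not contain $\mathbf 1$. Then $\inf_s\delta_{k,s}>0$, and part (a) applies at every $s$. ∎

## D The exponent of a search space

### D.1 Relevant Lemmas

For $e\ge1$, expand $\Phi_l(z)^{\circ e}=\sum_{e'\ge e}Z_l(e,e')\,z^{e'}$. Explicitly,
$$
Z_l(e,e')=\sum_{r_1+\dots+r_e=e'}M_{l,r_1}\circ\dots\circ M_{l,r_e}\succeq0,\qquad Z_l(e,e)=M_{l,1}^{\circ e}.
$$
Let $\Gamma^l_{e,r}$ be the coefficient of $t^r$ in $(\Sigma^l)^{\circ e}$, viewed as a matrix indexed by $\mathcal O_1\times\dots\times\mathcal O_l$. Then $\Gamma^0_{e,r}=\mathbb 1\{e=r\}$, and
$$
\Gamma^l_{e,r}=\sum_{e'=e}^r\Gamma^{l-1}_{e',r}\otimes Z_l(e,e'). \tag{6}
$$
Iterating gives
$$
\Gamma_r=\sum_{1=e_L\le e_{L-1}\le\dots\le e_0=r}\ \bigotimes_{l=1}^LZ_l(e_l,e_{l-1}). \tag{7}
$$

**Lemma 4.** Let $e\ge1$.

(i) If layer $l$ is not conflicting, then $\mathbf 1\in\operatorname{ran}Z_l(e,e)$.

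(ii) If it is conflicting, then the squared distance from $\mathbf 1$ to $\operatorname{ran}Z_l(e,e)$ is at least $\gamma$.

(iii) If it is conflicting and $\mu_1,\mu_3,\dots,\mu_{2p+1}$ span $\mathbb R^{\mathcal F_l}$, then $\mathbf 1\in\sum_{i=0}^p\operatorname{ran}Z_l(e,e+2i)$.

*Proof.* (i) The range of $M_{l,1}$ always contains $\alpha$. There are three cases.

- If the skip is enforced, then $\alpha=\bar\alpha\mathbf 1$.
- If the layer is tied and $g$ is constant, the range contains $\nu_1=g\beta$, and hence $\beta$.
- If the layer is untied, the range contains the restriction of $g(\sigma)\beta$ to the operations with activation $\sigma$, for each $\sigma$. Hence it contains $\beta$.

By (F4), $\mathbf 1\in\operatorname{ran}M_{l,1}$ in each case. Thus $M_{l,1}\succeq cJ$ for some $c>0$, and $M_{l,1}^{\circ e}\succeq c^eJ$ by (F2).

(ii) Here $M_{l,1}=\alpha\alpha^\top+\nu_1\nu_1^\top$. So $\operatorname{ran}M_{l,1}^{\circ e}$ is spanned by the vectors $\alpha^j\nu_1^{e-j}$ with $0\le j\le e$. On the operations without a skip, each of these is a multiple of $g^e$. Those operations form a fraction $1/|S_l|$ of $\mathcal O_l$. The squared distance is therefore at least
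$$
\frac1{|S_l|}\min_{c\in\mathbb R}\overline{(1-cg^e)^2}=\frac1{|S_l|}\left(1-\frac{(\overline{g^e})^2}{\overline{g^{2e}}}\right).
$$
The function $\varphi(e)=\log\overline{g^e}$ is convex, so $2\varphi(e)-\varphi(2e)$ is nonincreasing for $e>0$. The right side is thus smallest at $e=1$, where it is at least $\gamma$.

(iii) By (F2), $Z_l(e,e+2i)\succeq M_{l,1}^{\circ(e-1)}\circ M_{l,2i+1}\succeq w_iw_i^\top$, where $w_i=\beta^eg^{e-1}\mu_{2i+1}$. Some combination of the vectors $\mu_{2i+1}$, $i\le p$, equals $g^{1-e}$. So the sum of the ranges contains $\beta^e$. It also contains $\alpha^e$, since $Z_l(e,e)\succeq\alpha^e(\alpha^e)^\top$. Now apply (F4). ∎

### D.2 Proof of Theorem 3 and Corollary 2

By Lemma 1, we may replace $B_r$ by $\Gamma_r$ in the definition of $V_{k,s}$.

**Part (a).** Partition the layers into intervals $I_1,\dots,I_N$, numbered from the output towards the input, each with at least $\lfloor D/N\rfloor$ conflicting layers. Put $w_b=1+q(b-1)$ and
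$$
\mathcal Y_b=\bigotimes_{l\in I_b}\operatorname{ran}Z_l(w_b,w_b).
$$
Let $\psi_b$ be the component of $\mathbf 1$ orthogonal to $\mathcal Y_b$. The projection of $\mathbf 1$ onto $\mathcal Y_b$ is the tensor product of its projections in the individual layers. By Lemma 4(ii),
$$
\langle\psi_b,\mathbf 1\rangle=\|\psi_b\|^2\ge1-(1-\gamma)^{\lfloor D/N\rfloor}. \tag{8}
$$
Set $\psi=\bigotimes_b\psi_b$. We claim that $\Gamma_r\psi=0$ for every $r\le qN$.

Consider a nonzero term of (7). All its degrees $e_l$ are congruent to $1$ modulo $q$. Indeed, when $q=2$ each $\Phi_l$ is odd, so $Z_l(e,e')=0$ unless $e'-e$ is even. In particular $r\le w_N$.

Let $\bar e_0=1$, and let $\bar e_b=e_{\min I_b-1}$ be the degree on the input side of block $b$. Since $\bar e_N=r\le w_N$, there is a smallest $b\ge1$ with $\bar e_b\le w_b$. For this $b$ we have $\bar e_{b-1}\ge w_b$. This is clear if $b=1$. Otherwise it follows from $\bar e_{b-1}>w_{b-1}$ and the congruence.

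The degrees are monotone, so they all equal $w_b$ throughout block $b$. The factor of our term on this block is then $\bigotimes_{l\in I_b}Z_l(w_b,w_b)$. This matrix is symmetric with range $\mathcal Y_b$, so it annihilates $\psi_b$. This proves the claim.

If $2s-k\le qN$, it follows that $\psi\perp V_{k,s}$. Hence
$$
\delta_{k,s}^2\ge\frac{\langle\psi,\mathbf 1\rangle^2}{\|\psi\|^2}=\prod_{b=1}^N\|\psi_b\|^2,
$$
and (8) gives the stated bound. Taking $N=D$ shows that $2s_k-k\ge qD+1$. For $D=0$, this inequality follows from $s_k\ge k\ge1$.

**Part (b).** Let $D_l$ count the conflicting layers among the first $l$. We prove by induction on $l$ that
$$
\mathbf 1\in\sum_{j=0}^{pD_l}\operatorname{ran}\Gamma^l_{e,e+2j}\qquad\text{for all }e\ge1 .
$$
This is clear for $l=0$. For the inductive step, Lemma 4(i) and (iii) give $\mathbf 1=\sum_iv_i$ on $\mathcal O_l$, with
$$
v_i\in\operatorname{ran}Z_l(e,e+2i),\qquad 0\le i\le p(D_l-D_{l-1}).
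$$
For each $i$, the induction hypothesis at $e+2i$ gives $\mathbf 1=\sum_jv'_{ij}$ on the first $l-1$ layers, with
$$
v'_{ij}\in\operatorname{ran}\Gamma^{l-1}_{e+2i,\,e+2i+2j},\qquad 0\le j\le pD_{l-1}.
$$
Then $\mathbf 1=\sum_{i,j}v'_{ij}\otimes v_i$. By (6) and (F1), each term lies in $\operatorname{ran}\Gamma^l_{e,e+2(i+j)}$. This completes the induction. The case $l=L$, $e=1$ says that $\mathbf 1\in V_{1,1+pD}$.

**Part (c).** By (7), $\Gamma_k\succeq M_{1,k}\otimes M_{2,1}\otimes\dots\otimes M_{L,1}$. The first factor is diagonal and positive definite. Each other factor has $\mathbf 1$ in its range, by Lemma 4(i). So $\mathbf 1\in\operatorname{ran}\Gamma_k=V_{k,k}$.

**Corollary 2.** The table follows from Corollary 1 and parts (a) and (b), with $q=2$ and $p=1$ in the last row.

For the final claim, put $N=\lfloor\gamma D/(4\log D)\rfloor$ and $s=\lfloor(N+1)/2\rfloor$. If $N=0$, then $s=0$ and $\delta_{1,s}=1$. Otherwise $\lfloor D/N\rfloor\ge2\log(D)/\gamma$, and part (a) gives
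$$
\delta_{1,s}^2\ge(1-D^{-2})^N\ge1-1/D .
$$
In both cases $s+1\ge\gamma D/(8\log D)$, so $n=o(d^{s+1})$. Apply Theorem 2(a), together with $\mathbb E\|y\|_2^2\le2n$. ∎

## E Ranking under single-path SGD

### E.1 Relevant Lemma

The following bias–variance argument is standard for online kernel regression (see Ying and Pontil, 2008).

**Lemma 5.** If $\eta\kappa(1+\log n)\le\frac12$, then the last iterate of Algorithm 1 satisfies
$$
\mathbb EF_n=F^*-(I-\eta T)^nF^*\ \text{ in }L^2,\qquad \mathbb E\|F_n-\mathbb EF_n\|^2\le4\eta\kappa(1+\log n).
$$

*Proof.* Let $\zeta_i$ be as in Appendix C.2. Given the past, $\zeta_i\phi_{a_i,x_i}$ has mean $\iota^*(\iota F_{i-1}-F^*)$. Taking expectations in the update gives the first formula, at every time $i\le n$. Since $\|T\|_{\rm op}\le\kappa$, it follows that $\|\mathbb EF_i-F^*\|\le1$.

Let $\xi_i=\iota^*(\iota F_{i-1}-F^*)-\zeta_i\phi_{a_i,x_i}$. These are martingale differences in $\mathcal H$, and
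$$
F_i-\mathbb EF_i=\eta\sum_{j=1}^i(I-\eta\,\iota^*\iota)^{i-j}\xi_j .
$$
Put $\Delta=\max_{i\le n}\mathbb E\|F_i-\mathbb EF_i\|^2$, which is finite. Then $\mathbb E\|\xi_j\|_{\mathcal H}^2\le\kappa\,\mathbb E\zeta_j^2\le\kappa(2+\Delta)$. Also,
$$
\|\iota(I-\eta\,\iota^*\iota)^j\|_{\rm op}^2\le\sup_{0\le z\le1/\eta}z(1-\eta z)^{2j}\le\frac1{\eta(2j+1)} .
$$
Orthogonality of martingale differences now gives $\Delta\le\eta\kappa(1+\log n)(2+\Delta)$. Rearranging proves the second claim. ∎

### E.2 Proof of Theorem 4

In this search space, each of the $L+1$ terms of (2) has linear coefficient $GG^\top$. So $B_1=(L+1)GG^\top$. The matrix $B_1/A$ equals $(L+1)\|G\|^2$ times the orthogonal projection onto $G$.

By Lemma 2(iii) and $\eta n/d\to\tau$, we have $(I-\eta\Lambda)^n\to\exp(-\tau B_1/A)$. Moreover,
$$
\mathbf 1-e^{-\tau B_1/A}\,\mathbf 1=\Big(1-e^{-\tau(L+1)\|G\|^2}\Big)\frac{\langle G,\mathbf 1\rangle}{\|G\|^2}\,G=u_\tau,
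$$
because $\langle G,\mathbf 1\rangle=\bar g^{\,L}$ and $\|G\|^2=(\overline{g^2})^L$. Lemma 5 shows that the variance vanishes, so $\mathbb E\mathcal R_a(F_n)\to(1-u_\tau(a))^2$. The same argument for $\mathcal A=\{a\}$, where $B_1=(L+1)G(a)^2$, gives the stand-alone limit.

**Part (a).** The stand-alone limit is strictly decreasing in $G(a)$. For $u=u_\tau(a)$ and $u'=u_\tau(a')$, we have $u>u'$ and
$$
(1-u)^2-(1-u')^2=(u-u')(u+u'-2).
$$

**Part (b).** Let $g_+$ and $g_-$ be the largest and smallest gains, and put $\rho_\pm=g_\pm\,\bar g/\overline{g^2}$. The architecture that uses $g_+$ in every layer is the unique maximizer of $G$. As $\tau\to\infty$, the largest and smallest values of $u_\tau$ tend to $\rho_+^L$ and $\rho_-^L$. By part (a), it suffices to show that
$$
\rho_+^L+\rho_-^L>2. \tag{9}
$$
Since $g$ is positive and not constant, $\overline{g^2}<g_+\bar g$. So $\rho_+>1$, and (9) holds for all large $L$.

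For two activations with gains within a factor of $3$, write $g_\pm=\bar g\,(1\pm\epsilon)$ with $0<\epsilon\le\frac12$. Then $\rho_\pm=(1\pm\epsilon)/(1+\epsilon^2)$, and
$$
\rho_+^4+\rho_-^4-2=\frac{2\epsilon^2\,(2-5\epsilon^2-4\epsilon^4-\epsilon^6)}{(1+\epsilon^2)^4}>0 .
$$
The left side of (9) is convex in $L$, equals $2$ at $L=0$, and exceeds $2$ at $L=4$. Hence it exceeds $2$ for every $L\ge4$. ∎
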